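\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\mathsf{Var}}

\title{Optimal Estimation under Heterogeneous Privacy Demands:\\ A Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous differential privacy lets every user choose a privacy level.
Chaudhuri and Courtade showed that a weighted Laplace mechanism estimates empirical means and frequencies with minimax optimal PAC error, even when these levels are correlated with the data.
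We give a simpler, self-contained proof.
The whole converse is one double count, applied to the output of the mechanism on a single dataset.
It gives an explicit formula for the rate and needs no upper restriction on that rate.
We also reprove their two optimality theorems for randomly permuted data.
One follows from the same count.
For the other, we replace an imported minimax theorem by a short argument that reads good weights off any accurate mechanism.
\end{abstract}

\section{Introduction}

Averages and histograms are among the most common statistics released under Differential Privacy (DP).
When all users share one privacy level, adding Laplace noise \cite{DMNS} gives the optimal order of error \cite{Vadhan}.
When their levels differ, the server can give less weight to the more private users.
This reduces the noise but creates bias, and the bias is most harmful when a user's privacy demand is related to that user's data.

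Chaudhuri and Courtade \cite{CC} proved that balancing these two effects is optimal: no private mechanism beats the best weighted Laplace mechanism by more than a constant factor.
The aim of this work is a simpler proof of that theorem.

\subsection{Our Contribution and Problem Description}

There are $n$ users with privacy levels $\epsilon_1\le\dots\le\epsilon_n$.
The server estimates their mean ($k=1$) or their frequencies over $k\ge2$ bins, and may fail with probability $\beta$.
In the \emph{correlated} setting an adversary assigns the data to the users.
In the \emph{weakly-correlated} setting the adversary's dataset is first permuted at random.

The main theorem of \cite{CC} is PAC minimax optimality in the correlated setting.
Its converse is proved there in several stages.
One packing inequality yields the dependence on $k$.
A second, based on a complementary form of group privacy from \cite{CMC}, yields the dependence on $\beta$.
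The two are combined into an implicit condition, in which a rounding of the unknown rate is a limit of summation.
That condition is then converted into a bound for rates in $[\frac1{2n},\frac14]$.

We replace these stages by a single count (Lemma~\ref{lem:count}).
Run the mechanism on the all-zero dataset, and ask for how many other datasets, from a simple family, its output would have been a correct answer.
Privacy makes this number large on average.
On the other hand, it is zero unless the mechanism fails, and it is never large.
Comparing the two estimates identifies the rate, up to constant factors and an additive $O(1/n)$, as
\[
 \frac1n\,\#\{i: i\,\epsilon_i\le\log(k/\beta)\}.
\]
The balls being counted may overlap, so no packing has to be fitted to the unknown rate.
Means and frequencies are handled together.
The complete proof occupies Appendices~\ref{adx:priv} and~\ref{adx:main}.
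Its two easy steps, the Laplace tail bound and the choice of weights, are those of \cite{CC}.

We also prove the other two optimality theorems of \cite{CC}.
The PAC converse for permuted data is the same count plus Markov's inequality.
The theorem on mean-squared error (MSE) rests in \cite{CC} on the main theorem of \cite{CMC}.
We prove what is needed directly (Lemma~\ref{lem:infl}), by using as weights the influences of the users on an accurate mechanism.
Beyond elementary probability, we quote only the Azuma--Hoeffding inequality, and the main theorem does not use it.

\textit{Organization:}
Sections~\ref{sec:pd} and~\ref{sec:alg} set up the problem and the mechanisms.
Section~\ref{sec:res} states the theorems, Section~\ref{sec:disc} discusses their hypotheses, and Section~\ref{sec:fut} lists what is left open.
All proofs are in the appendices.

\subsection{Related Work}

User-specific privacy levels were studied by Alaggan et al.\ \cite{AGK} and Jorgensen et al.\ \cite{JYC}.
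For i.i.d.\ data, weighted Laplace estimators were analyzed by Fallah et al.\ \cite{FMMO}, and Chaudhuri et al.\ \cite{CMC} proved them order optimal for every privacy demand.
The proof in \cite{CMC} solves the weight optimization by a recursion, derives a separate testing lower bound, and then compares the two expressions.
Dong and Ge \cite{DG} carry that testing bound over to Gaussian means.
Cyffers and Ziani \cite{CZ} compare optimal weighting with simply discarding the most private users.
Chaudhuri and Courtade \cite{CC2} later proposed a model in which the demands themselves are protected.
We know of no proof of the theorems of \cite{CC} other than the original one.

Transferring accuracy to one reference dataset by group privacy is the basis of packing arguments; see Hardt and Talwar \cite{HT}, Vadhan \cite{Vadhan}, and, for histograms, Balcer and Vadhan \cite{BV}.
Our count is a variant of this method.
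Bounding the overlap of balls, in place of making them disjoint, is familiar from the distance-based Fano inequality of Duchi and Wainwright \cite{DW}.

Differentiating the expected output in a Bernoulli parameter is the starting point of fingerprinting and score attacks \cite{DSSUV,CWZ}.
Cai et al.\ \cite{CCV} use the related van Trees inequality under heterogeneous constraints.
Closest in spirit to Lemma~\ref{lem:infl} is the reduction by Cummings et al.\ \cite{CFMT} from unbiased private estimators to noisy additive ones, for heterogeneous data and a common privacy level.
The concentration bound in Lemma~\ref{lem:tail} is not new; see Barber \cite{Barber} for a martingale treatment of arbitrary weights.

\section{Problem Definition}\label{sec:pd}

\subsection{Notation}

We write $\Delta_n$ for the probability simplex, $[n]=\{1,\dots,n\}$, and $a\wedge b=\min\{a,b\}$.
The all-zero and all-one vectors are $\bm0$ and $\bm1$.
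Logarithms are natural, and $\lesssim$, $\simeq$ hide universal constants.
Vectors are divided entrywise, with $0/0=0$, and $c/0=\infty$ and $c/\infty=0$ for $c>0$.
The empirical variance of the entries of $\bm z$ is $\Var(\bm z)$.

\subsection{Problem Definition}

For \emph{mean estimation}, let $k=1$, $\cX=[0,1]$ and $\phi(x)=x$; the only coordinate is labeled $1$.
For \emph{frequency estimation}, let $k\ge2$ and $\cX=\{0,\dots,k-1\}$, and let $\phi(x)\in\{0,1\}^k$ be the indicator vector of bin $x$.
In both problems the target is
\[
 \mu(\x)=\frac1n\sum_{i=1}^n\phi(x_i)\in[0,1]^k .
\]
Fix privacy levels $0\le\epsilon_1\le\dots\le\epsilon_n\le\infty$.

\begin{definition}[Heterogeneous Differential Privacy]
A randomized map $M:\cX^n\to[0,1]^k$ is $\eps$-DP if $\bbP\{M(\x)\in S\}\ge e^{-\epsilon_i}\,\bbP\{M(\x')\in S\}$ whenever $S$ is measurable and $\x,\x'$ differ only in entry $i$.
\end{definition}

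Changing entries one at a time gives \emph{group privacy}: for any two datasets,
\begin{equation}\label{eq:group}
 \bbP\{M(\x)\in S\}\ \ge\ \exp\Big(-\sum_{i:\,x_i\ne x_i'}\epsilon_i\Big)\,\bbP\{M(\x')\in S\}.
\end{equation}

\begin{definition}[Minimax Rates]
In the correlated setting, the \emph{error} of $M$ on $\x$ is $\|M(\x)-\mu(\x)\|_\infty$.
In the weakly-correlated setting it is $\|M(\x_\sigma)-\mu(\x)\|_\infty$, where $(\x_\sigma)_i=x_{\sigma(i)}$ for a uniformly random permutation $\sigma$.
Call $M$ \emph{$(\alpha,\beta)$-accurate} if on every $\x$ its error exceeds $\alpha$ with probability at most $\beta$.

The PAC rates $\cR_c(\beta)$ and $\cR_{wc}(\beta)$ of the two settings are the infima of those $\alpha$ for which an $(\alpha,\beta)$-accurate $\eps$-DP mechanism exists.
The MSE rates $\cE_c$ and $\cE_{wc}$ are the infima, over $\eps$-DP mechanisms, of the worst-case expected squared error.
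\end{definition}

These are the rates of \cite{CC}, where they carry the superscript $m$ if $k=1$ and $f$ if $k\ge2$.
Throughout, $\beta\in(0,1)$ and
\[
 L=\log(k/\beta),\qquad \ell=\begin{cases}1,&k=1,\\ \log k,&k\ge2.\end{cases}
\]

\section{Algorithm Description}\label{sec:alg}

For $\w\in\Delta_n$, the mechanism $M_{\w}$ computes $\sum_iw_i\phi(x_i)$, adds independent Laplace noise of scale $b=(k\wedge2)\|\w/\eps\|_\infty$ to each coordinate, and clips each coordinate to $[0,1]$.
If $b=\infty$, it returns a constant.
This is the algorithm HPM ($k=1$) or HPF ($k\ge2$) of \cite{CC}.

\begin{lemma}[Privacy Guarantee]\label{lem:priv}
For every $\w\in\Delta_n$, the mechanism $M_{\w}$ is $\eps$-DP.
\end{lemma}

The weights are chosen to minimize one of the functions
\begin{align*}
 r_C(\w,u)^2&=\|\w-\bm1/n\|_1^2+u^2\|\w/\eps\|_\infty^2,\\
 r_{WC}(\w,u)^2&=\big(\|\w-\bm1/n\|_1^2\wedge u\|\w\|_2^2\big)+u^2\|\w/\eps\|_\infty^2 .
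\end{align*}
The variants C$\bbP$ and W$\bbP$ minimize $r_C$ and $r_{WC}$ at $u=L$.
The variants C$\bbE$ and W$\bbE$ do so at $u=\ell$.
The variant A takes $w_i\propto1-e^{-\epsilon_i}$.

\section{Performance Analysis}\label{sec:res}

Put
\[
 R_C(u)=1\wedge\min_{\w\in\Delta_n}r_C(\w,u),\qquad R_{WC}(u)=1\wedge\min_{\w\in\Delta_n}r_{WC}(\w,u).
\]
Thus $R_C(L)$ is the quantity written $R_C(k,\beta,\eps)$ in \cite{CC}.
Table~\ref{tab} compares the two sets of proofs.

\begin{table}[ht]
\centering\small
\caption{What the converse part of each optimality theorem relies on.}\label{tab}
\medskip
\begin{tabular}{p{3.9cm}p{6.2cm}p{4.5cm}}
\toprule
\textbf{Setting}&\textbf{In \cite{CC}}&\textbf{Here}\\
\midrule
Correlated, PAC&Two packing inequalities, a privacy lemma of \cite{CMC}, an implicit bound&One count\\[3pt]
Weakly-correlated, PAC&Two exponential-moment inequalities, Jensen, negative association&The same count, Markov\\[3pt]
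Weakly-correlated, MSE&Reduction to i.i.d.\ data, the main theorem of \cite{CMC}&The same reduction, influences as weights\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Minimax Optimality in Correlated Regime}

The following statement contains the main theorem of \cite{CC} for both means and frequencies.
It is proved in Appendix~\ref{adx:main}.

\begin{theorem}[PAC Optimality, Correlated Setting]\label{thm:main}
Let $h=\#\{i\in[n]:i\epsilon_i\le L\}$. For all $n$, $k$, $\eps$ and $\beta$,
\begin{equation}\label{eq:cycle}
 \cR_c(\beta)\le3R_C(L),\qquad
 R_C(L)\le3\,\frac{h+1}{n},\qquad
 \frac{h+1}{n}\le\Big(1+\frac2{1-\beta}\Big)\Big(2\cR_c(\beta)+\frac1n\Big),
\end{equation}
and the variant C$\bbP$ achieves the first bound.
In particular, if $\beta\le\frac12$ and $\cR_c(\beta)\ge\frac1{2n}$, then
\[
 \tfrac1{60}R_C(L)\le\cR_c(\beta)\le3R_C(L).
\]
\end{theorem}

The assumption $\beta\le\frac12$ is also made in the proof in \cite{CC}.
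The further assumption $\cR_c(\beta)\le\frac14$ made there is not needed.
No lower bound on $\cE_c$ is given in \cite{CC}, but one follows by Markov's inequality (Appendix~\ref{adx:mse}).

\begin{corollary}[MSE Optimality, Correlated Setting]\label{cor:mse}
If $\cE_c\ge\frac1{4n^2}$, then $\cE_c\simeq R_C(\ell)^2$, and the variant C$\bbE$ achieves this order.
\end{corollary}

\subsection{Minimax Optimality in Weakly-correlated Regime}

\begin{theorem}[PAC Optimality, Weakly-correlated Setting]\label{thm:wpac}
Let $\beta\le\frac12$.

\noindent\textbf{(A)} If $\cR_{wc}(\beta)\ge\frac1{2n}$, then $\cR_{wc}(\beta)\gtrsim1\wedge(L/\|\eps\|_1)$.

\noindent\textbf{(B)} If $0<\|\eps\|_\infty\le1$, then the variants W$\bbP$ and A both achieve
\[
 \cR_{wc}(\beta)\lesssim\frac{L+\sqrt{n^2\Var(e^{-\eps})\wedge nL}}{\|\eps\|_1}.
\]
If both hypotheses hold and $\Var(e^{-\eps})\lesssim L^2/n^2$, then $\cR_{wc}(\beta)\simeq1\wedge(L/\|\eps\|_1)$.
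\end{theorem}

The proof is in Appendix~\ref{adx:wpac}.
Part (A) drops the assumption $\|\eps\|_\infty\le1$ of \cite{CC}.
The truncation at $1$ is not displayed in \cite{CC}, but it is necessary, since the rate is at most $\frac12$ however small $\eps$ is.

For the last theorem, let $\cE_{stat}=\inf_M\sup_{p\in[0,1]}\bbE[(M(\X)-p)^2]$.
Here $X_1,\dots,X_n$ are i.i.d.\ Bernoulli$(p)$, and $M$ ranges over $\eps$-DP mechanisms from $\{0,1\}^n$ to $[0,1]$.

\begin{theorem}[MSE Optimality, Weakly-correlated Setting]\label{thm:wmse}
If $\cE_{stat}\ge\frac1{2n}$, then
\[
 \cE_{stat}\lesssim\cE_{wc}\lesssim R_{WC}(\ell)^2\lesssim\ell^2\cE_{stat},
\]
and the variant W$\bbE$ achieves the middle bound.
\end{theorem}

So W$\bbE$ is order optimal for means and optimal within a factor $\log^2k$ for frequencies, which is the guarantee proved in \cite{CC}.
The proof is in Appendix~\ref{adx:mse}.

\section{Extended Discussion}\label{sec:disc}

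\textit{The failure probability:}
The packing argument of \cite{CC} produces the quantity $\log\frac{(k-1)(1-\beta)}{\beta}$ for frequencies and $\log\frac{1-\beta}{\beta}$ for means.
For $k\le2$ these vanish at $\beta=\frac12$, whereas the count gives one constant for all $\beta\le\frac12$.

As $\beta\to1$, the factor of order $1/(1-\beta)$ in \eqref{eq:cycle} cannot be avoided.
Take $k=1$, $\eps=\bm0$ and $\beta=1-1/m$, so that $h=n$ and $R_C(L)=1$.
Split $[0,1]$ into $m$ equal intervals and output the midpoint of a random one.
This shows $\cR_c(\beta)\le(1-\beta)/2$ for every $n$.

\noindent\textit{Very small rates:}
The term $1/n$ in \eqref{eq:cycle} is also needed.
Let $k\ge2$, and let all users share a sufficiently large finite privacy level.
With probability at least $1-\beta$, randomized response then changes no entry.
Hence $\cR_c(\beta)=0$, although $R_C(L)>0$.

\section{Future Work}\label{sec:fut}

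Two gaps of \cite{CC} in the weakly-correlated setting remain.
One is the factor $\log^2k$ in Theorem~\ref{thm:wmse}.
The other is the PAC rate when the privacy levels vary widely.
A version of Lemma~\ref{lem:infl} for tail probabilities might help with the second.

\appendix

\section{Proof of Lemma~\ref{lem:priv}}\label{adx:priv}

\begin{proof}
Changing $x_i$ moves the weighted sum by at most $(k\wedge2)w_i$ in $\ell_1$ norm.
If $0<b<\infty$, the density of the noisy sum therefore changes by a factor of at most $\exp((k\wedge2)w_i/b)\le e^{\epsilon_i}$.
Clipping is post-processing.
If $b=0$, only users with $\epsilon_i=\infty$ affect the output, and if $b=\infty$, no user does.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{adx:main}

Let $A=\{1\}$ for means and $A=\{1,\dots,k-1\}$ for frequencies, so that $|A|\ge k/2$.
For $s\in[n]$ and $a\in A$, let $\x^{s,a}$ be the dataset in which the first $s$ users hold $a$ and the others hold $0$.
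Given $\alpha\ge0$, let $B_{s,a}$ and $B_0$ be the closed $\ell_\infty$ balls of radius $\alpha$ around $\mu(\x^{s,a})$ and $\mu(\bm0)$.

\begin{lemma}[Double Count]\label{lem:count}
Let $h\in\{0,\dots,n\}$ and $\gamma>0$. Suppose that a random vector $Y$ satisfies
\[
 \bbP\{Y\notin B_0\}\le\beta,\qquad
 \bbP\{Y\in B_{s,a}\}\ge\gamma\beta/k\quad\text{for all }s\in[h],\ a\in A.
\]
Then $h+1\le(1+2/\gamma)(2n\alpha+1)$.
\end{lemma}

\begin{proof}
Put $t=2n\alpha$. We may assume $h>t$.
Let $Z$ be the number of pairs $(s,a)$ with $t<s\le h$ and $Y\in B_{s,a}$.

If $(s,a)$ is counted, then $Y_a\ge s/n-\alpha>\alpha$.
This excludes $Y$ from $B_0$ and from every $B_{s',a'}$ with $a'\ne a$, because their centers have $a$-th coordinate $0$.
So all counted pairs share the same $a$, and their values of $s$ are integers within $t/2$ of $nY_a$.
Hence $Z\le(t+1)\,\mathbb{I}\{Y\notin B_0\}$.
Taking expectations,
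\[
 \frac k2\,(h-t)\cdot\frac{\gamma\beta}{k}\ \le\ \bbE Z\ \le\ (t+1)\beta .
\]
Thus $h-t\le2(t+1)/\gamma$. Add $t+1$ to both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sequence $i\epsilon_i$ is non-decreasing, so $i\epsilon_i\le L$ exactly when $i\le h$.
We prove the inequalities of \eqref{eq:cycle} in order.

\textbf{(1)} Each coordinate of $\sum_iw_i\phi(x_i)-\mu(\x)$ is at most $\|\w-\bm1/n\|_1$ in absolute value.
Each noise coordinate exceeds $bu$ in absolute value with probability at most $e^{-u}$.
Clipping does not increase the error.
So, except with probability $ke^{-u}$, the error of $M_{\w}$ is at most
\begin{equation}\label{eq:ub}
 \|\w-\bm1/n\|_1+2u\|\w/\eps\|_\infty\le3r_C(\w,u).
\end{equation}
The error is also at most $1$. Take $u=L$ and minimize over $\w$.

\textbf{(2)} If $h\ge n/2$, then $R_C(L)\le1\le2h/n$.
Otherwise let $\w$ be uniform on the last $n-h$ users. Then
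\[
 \|\w-\bm1/n\|_1=\frac{2h}n,\qquad
 L\|\w/\eps\|_\infty=\frac{L}{(n-h)\epsilon_{h+1}}\le\frac{h+1}{n-h}\le\frac{2(h+1)}n,
\]
so $r_C(\w,L)\le\sqrt8\,(h+1)/n$.

\textbf{(3)} Let $M$ be $\eps$-DP and $(\alpha,\beta)$-accurate, and put $Y=M(\bm0)$.
Then $\bbP\{Y\notin B_0\}\le\beta$.
For $s\in[h]$ we have $\epsilon_1+\dots+\epsilon_s\le s\epsilon_s\le L$, so \eqref{eq:group} gives
\[
 \bbP\{Y\in B_{s,a}\}\ge e^{-L}\,\bbP\{M(\x^{s,a})\in B_{s,a}\}\ge(1-\beta)\beta/k .
\]
Apply Lemma~\ref{lem:count} with $\gamma=1-\beta$ and take the infimum over $\alpha$.

Finally, if $\beta\le\frac12$ and $\frac1n\le2\cR_c(\beta)$, the last two inequalities give $R_C(L)\le3\cdot5\cdot4\,\cR_c(\beta)$.
\end{proof}

\section{Upper and Lower Bounds for the Remaining Results}

\subsection{Upper Bounds}

The Azuma--Hoeffding inequality \cite{Azuma} states that a martingale with $|S_i-S_{i-1}|\le c_i$ satisfies $\bbP\{|S_n-S_0|>\sqrt{2u}\,\|\bm c\|_2\}\le2e^{-u}$ for all $u>0$.
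We also note, directly from the definitions, that both $r=r_C$ and $r=r_{WC}$ are non-decreasing in $u$ and satisfy
\begin{equation}\label{eq:scale}
 r(\w,cu)\le c\,r(\w,u)\qquad\text{for }c\ge1 .
\end{equation}

\begin{lemma}[Tail Bound]\label{lem:tail}
Let $r=r_C$ in the correlated setting and $r=r_{WC}$ in the weakly-correlated setting.
For every dataset and every $u>0$, the error of $M_{\w}$ exceeds $3r(\w,u)$ with probability at most $3ke^{-u}$.
Its expected square is $\lesssim1\wedge r(\w,\ell)^2$.
\end{lemma}

\begin{proof}
In the correlated setting the tail bound follows from \eqref{eq:ub}.
In the weakly-correlated setting, fix a coordinate $j$ and put $Z_i=\phi(x_{\sigma(i)})_j\in[0,1]$.
These variables are exchangeable and sum to $n\mu(\x)_j$.
In bounding $S=\sum_iw_iZ_i$ we may therefore assume $w_1\ge\dots\ge w_n$.
Let $\bar w_i$ be the average of $w_{i+1},\dots,w_n$, with $\bar w_n=0$. Then
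\[
 S_i:=\bbE[S\mid Z_1,\dots,Z_i]=\bar w_i\,n\mu(\x)_j+\sum_{m\le i}(w_m-\bar w_i)Z_m .
\]
Given $Z_1,\dots,Z_{i-1}$, this is an affine function of $Z_i$ with slope in $[0,w_i]$ and mean $S_{i-1}$.
So $|S_i-S_{i-1}|\le w_i$.
Since $S_0=\mu(\x)_j$, we get $|S-\mu(\x)_j|\le\sqrt{2u}\,\|\w\|_2$ except with probability $2e^{-u}$.
The bound $|S-\mu(\x)_j|\le\|\w-\bm1/n\|_1$ always holds.
Add the noise and take a union bound over $j$.
Except with probability $3ke^{-u}$, the error is at most
\[
 \sqrt2\,\big(\|\w-\bm1/n\|_1\wedge\sqrt u\,\|\w\|_2\big)+2u\|\w/\eps\|_\infty\le\sqrt6\,r_{WC}(\w,u).
\]

For the second claim, use the tail bound at $u\ge\log(3k)\ge\ell$ together with \eqref{eq:scale}.
The error is stochastically dominated by $3r(\w,\ell)\,(\log(3k)+T)/\ell$, where $T$ is a standard exponential variable.
It remains to note that $1\le\log(3k)\lesssim\ell$ and that the error is at most $1$.
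\end{proof}

\subsection{Lower Bounds}

\begin{lemma}[Influences as Weights]\label{lem:infl}
\[
 1\wedge\min_{\w\in\Delta_n}\big(\|\w\|_2^2+\|\w/\eps\|_\infty^2\big)\le86\,\cE_{stat}.
\]
\end{lemma}

\begin{proof}
Let $M$ be $\eps$-DP with $\bbE_p[(M(\X)-p)^2]\le\rho^2$ for all $p$.
We bound the left side by $86\rho^2$, and may assume $\rho\le\frac18$.
The polynomial $f(p)=\bbE_pM(\X)$ satisfies $|f(p)-p|\le\frac18$, so $f(\frac34)-f(\frac14)\ge\frac14$.
Fix $p\in[\frac14,\frac34]$ with $f'(p)\ge\frac12$, and define the influence of user $i$ by
\[
 v_i=\bbE_p[M(\X)\mid X_i=1]-\bbE_p[M(\X)\mid X_i=0].
\]
We need three facts about $\bm v$.

First, differentiating the product measure gives $\sum_iv_i=f'(p)$. Hence $\|\bm v\|_1\ge\frac12$.

Second, the variables $(X_i-p)/\sqrt{p(1-p)}$ are orthonormal, and their inner products with $M(\X)-p$ are $\sqrt{p(1-p)}\,v_i$.
Bessel's inequality gives $\|\bm v\|_2^2\le\frac{16}3\rho^2$.

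Third, let $\epsilon_i<\infty$.
Let $P$ be the law of $M(\X)$, and let $g_0,g_1$ be the densities, relative to $P$, of its conditional laws given $X_i=0$ and $X_i=1$.
Since $(1-p)g_0+pg_1=1$, both are at most $4$.
Averaging the privacy constraint over the other users shows that $\min\{g_0,g_1\}\ge e^{-\epsilon_i}\max\{g_0,g_1\}$ almost everywhere.
Thus $|g_1-g_0|\le4\epsilon_i$, and
\[
 |v_i|=\Big|\int(y-p)\,(g_1(y)-g_0(y))\,dP(y)\Big|\le4\epsilon_i\rho .
\]

The weights $w_i=|v_i|/\|\bm v\|_1$ therefore satisfy $\|\w\|_2^2+\|\w/\eps\|_\infty^2\le(\frac{64}3+64)\rho^2\le86\rho^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:wpac}}\label{adx:wpac}

\begin{proof}
\textbf{(A)} Let $M$ be $\eps$-DP and $(\alpha,\beta)$-accurate, and put $Y=M(\bm0)$.
Permutations fix $\bm0$, so $\bbP\{Y\notin B_0\}\le\beta$.
Let $\theta=1\wedge\frac{L}{4\|\eps\|_1}$ and $h=\lfloor n\theta\rfloor$.

Fix $s\in[h]$ and $a\in A$.
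The variable $D=\sum_{i:\,\sigma(i)\le s}\epsilon_i$ has mean $s\|\eps\|_1/n\le L/4$, so $\bbP\{D>L\}\le\frac14$.
The events $D\le L$ and $M(\x^{s,a}_\sigma)\in B_{s,a}$ thus hold together with probability at least $\frac14$.
Hence some fixed permutation $\sigma$ has $D\le L$ and $\bbP\{M(\x^{s,a}_\sigma)\in B_{s,a}\}\ge\frac14$.
By \eqref{eq:group}, $\bbP\{Y\in B_{s,a}\}\ge\beta/(4k)$.

Lemma~\ref{lem:count} with $\gamma=\frac14$ gives $\theta\le\frac{h+1}n\le9(2\alpha+\frac1n)$.
Taking the infimum over $\alpha$ and using $\frac1n\le2\cR_{wc}(\beta)$, we obtain $\theta\le36\,\cR_{wc}(\beta)$.

\textbf{(B)} At $u=3L$ we have $3ke^{-u}=3\beta^3/k^2\le\beta$.
By Lemma~\ref{lem:tail} and \eqref{eq:scale}, $M_{\w}$ is $(9r_{WC}(\w,L),\beta)$-accurate.
The variant W$\bbP$ minimizes this bound, so it suffices to treat the variant A.
There $\w=\bm z/\|\bm z\|_1$ with $z_i=1-e^{-\epsilon_i}\in[\epsilon_i/2,\epsilon_i]$, and so
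\[
 \|\w/\eps\|_\infty\le\frac1{\|\bm z\|_1},\qquad
 \|\w\|_2^2\le\frac n{\|\bm z\|_1^2},\qquad
 \|\w-\bm1/n\|_1^2\le n\|\w-\bm1/n\|_2^2=\frac{n^2\Var(e^{-\eps})}{\|\bm z\|_1^2}.
\]
Since $\|\bm z\|_1\ge\|\eps\|_1/2$, this proves (B).
The last assertion follows from (A), (B) and $\cR_{wc}(\beta)\le1$.
\end{proof}

\noindent\textbf{Note on the truncation:}
The lower bound in \cite{CC} is derived under the condition $\cR_{wc}(\beta)<\frac12$.
In that case we may take $\alpha<\frac12$, which makes $B_0$ and the balls $B_{n,a}$ pairwise disjoint.
Constant datasets are fixed by permutations, so \eqref{eq:group} gives $\beta\ge|A|(1-\beta)e^{-\|\eps\|_1}$.
Thus $\|\eps\|_1\gtrsim L$ if $k\ge3$, or if $\beta$ is at most a fixed constant below $\frac12$.
The truncation in (A) can then be omitted.

\section{Proof of Theorem~\ref{thm:wmse} and Corollary~\ref{cor:mse}}\label{adx:mse}

\begin{proof}[Proof of Theorem~\ref{thm:wmse}]
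The middle inequality is Lemma~\ref{lem:tail}.
The last one follows from Lemma~\ref{lem:infl}, because $r_{WC}(\w,\ell)^2\le\ell\|\w\|_2^2+\ell^2\|\w/\eps\|_\infty^2$ and $\ell\ge\log2$.

For the first, we pass to i.i.d.\ data as in \cite{CC}.
Let $M$ be $\eps$-DP with worst-case MSE $\rho^2$ in the weakly-correlated setting, and let $\X$ have i.i.d.\ Bernoulli$(p)$ entries.
Since $\X_\sigma$ and $\X$ have the same law, $\bbE[(M(\X)_1-\mu(\X)_1)^2]\le\rho^2$.
The sample mean $\mu(\X)_1$ has expectation $p$ and variance at most $\frac1{4n}$.
The triangle inequality in $L^2$ gives
\[
 \sqrt{\cE_{stat}}\le\rho+\frac1{2\sqrt n}\le\rho+\sqrt{\cE_{stat}/2}.
\]
Hence $\cE_{stat}\lesssim\rho^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
The upper bound is Lemma~\ref{lem:tail}.
Markov's inequality gives $\cR_c(\frac12)\le\sqrt{2\cE_c}$.
Since $\ell\le2\log(2k)$, inequality \eqref{eq:scale} and Theorem~\ref{thm:main} at $\beta=\frac12$ yield
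\[
 R_C(\ell)\le2R_C(\log(2k))\lesssim\cR_c(\tfrac12)+\frac1n\lesssim\sqrt{\cE_c}.\qedhere
\]
\end{proof}

\end{document}
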